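# Retrieval Rankings Identify the Anchor Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much of a semantic context can be read off from retrieval results. An anchor divergence turns a distribution over unit-norm text anchors into a dissimilarity between unit-norm images, but retrieval uses only the order of these dissimilarities. We classify the pairs of anchor distributions that produce the same order, in every dimension $d\ge3$, at every fixed temperature, and with no regularity assumptions. Under the symmetrized score, rankings on an arbitrarily small patch of the sphere determine the divergence everywhere, including its scale. They also determine the anchor distribution, up to reflection when the anchors lie in a hyperplane. The same holds for every weighting of the two KL directions except one. For the KL divergence from query to key there is a single exceptional family, the exit laws of killed Brownian motion, and all its members rank exactly as cosine similarity does. It follows that anchors can be recovered consistently from triplet comparisons, and that no anchor distribution reproduces the rankings of an anisotropic Gaussian anchor model.

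## 1 Introduction

A contrastive model supports many notions of similarity between the same images. Kannan, Park, and Veitch [KPV26] select one by choosing a distribution $q$ over text anchors. Each image tilts $q$ through the contrastive softmax, and images are compared by the KL divergence between their tilts. Their experiments show that changing $q$ can change what is retrieved. We ask whether it must. If two contexts order every gallery identically, are they the same context?

There are two reasons to expect otherwise. First, rankings discard numerical values. For anchors in $\mathbb R^d$, replacing $q$ by the convolution $q*q$ doubles the divergence and changes no ranking. Second, images are normalized, so the cumulant generating function of $q$ is probed only along a sphere. The usual uniqueness theorem needs its values on an open subset of $\mathbb R^d$.

Our main result is that normalizing the *anchors* makes up for both losses, apart from exceptions that we list completely. Informally, unit-norm anchors force the softmax normalizer to solve an elliptic equation. Rankings supply its value and normal derivative on the sphere, up to an unknown power and an exponential factor. This is more boundary data than the equation needs, and the excess determines the power.

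We proceed as follows.

1. We state the classification, which covers both KL directions and all their convex combinations (Section 2).
2. We prove it in two steps. Nearly tied comparisons determine the divergence up to a constant factor, and a fourth-order maximum principle determines that factor (Section 3).
3. We find all contexts that reproduce cosine or Gaussian rankings (Section 4).
4. We show that any anchor distribution fitting a growing collection of comparisons converges to the true one, up to the listed exceptions (Section 5).

## 2 What Rankings Reveal

Fix $d\ge3$ and a temperature $\tau>0$, and put $\beta=1/\tau$. Write $\mathbb S$ for the unit sphere in $\mathbb R^d$ and $\mathbb B$ for the closed unit ball. An *anchor distribution* is a Borel probability measure $q$ on $\mathbb S$ that is not a point mass. Point masses give the zero divergence. Finite weighted anchor sets are included. Define

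$$u_q(x)=\log\int e^{\beta x^\top\gamma}\,q(d\gamma),\qquad q_x(d\gamma)=e^{\beta x^\top\gamma-u_q(x)}\,q(d\gamma).$$

For a smooth convex function $u$, let $D_u(x,y)=u(y)-u(x)-\nabla u(x)^\top(y-x)$. The anchor divergence of [KPV26] is

$$d_q(x\|y)=\mathrm{KL}(q_x\|q_y)=D_{u_q}(x,y).$$

**Definition 1.** Fix $\alpha\in[0,1]$. The *score* of a key $y$ for a query $x$ is

$$s_u(x,y)=\alpha D_u(x,y)+(1-\alpha)D_u(y,x),$$

and $s_q=s_{u_q}$. Two scores $s,\tilde s$ are *compatible* on $U\subseteq\mathbb S$ if there are no $x,y,z\in U$ with

$$s(x,y)<s(x,z)\quad\text{and}\quad\tilde s(x,y)>\tilde s(x,z).$$

The experiments of [KPV26] use $\alpha=1/2$. The choice $\alpha=1$ is the KL divergence from query to key.

Distinct contexts can be compatible in two ways. The first is elementary.

**Definition 2.** We call $\tilde q$ a *mirror image* of $q$ if $q$ is supported on a hyperplane $\{e^\top\gamma=h\}$ with $|e|=1$, and $\tilde q$ is its image under $\gamma\mapsto\gamma-2(e^\top\gamma)e$.

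On that hyperplane the reflection is a translation. It adds a linear function to $u_q$, so the divergence is unchanged.

The second is less apparent.

**Definition 3.** Start a standard Brownian motion $W$ at $v$, with $|v|<1$, and let $T$ be its hitting time of $\mathbb S$. The *exit law* $\omega_v$ is

$$\omega_v(A)=\frac{\mathbb E\big[e^{-\beta^2T/2}\,\mathbf 1\{W_T\in A\}\big]}{\mathbb E\big[e^{-\beta^2T/2}\big]}.$$

This is the law of the exit point when the motion is killed at rate $\beta^2/2$ and conditioned to exit alive. It is the normalized panharmonic measure of [RS18]. The law $\omega_0$ is uniform.

**Proposition 4 (Exit laws).** *The function $u_q$ agrees on $\mathbb S$ with an affine function if and only if $q$ is an exit law. For each $v$ there is a function $\rho_v>0$ such that*

$$d_{\omega_v}(x\|y)=\rho_v(x)\,(1-x^\top y),\qquad x,y\in\mathbb S.$$

*Every vector of norm less than one is the mean of exactly one exit law.*

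The proof is in Appendix A. Since $\rho_v(x)$ depends only on the query, every exit law gives cosine rankings when $\alpha=1$. Our main theorem says that there are no other coincidences.

**Theorem 5 (Rankings identify the anchors).** *Let $q,\tilde q$ be anchor distributions, and let $U$ be a nonempty open subset of $\mathbb S$. Then $s_q$ and $s_{\tilde q}$ are compatible on $U$ if and only if one of the following holds:*

1. *$\tilde q$ is $q$ or a mirror image of $q$;*
2. *$\alpha=1$ and both distributions are exit laws.*

*In either case the two scores give identical rankings on all of $\mathbb S$, including ties. In the first case, $d_q=d_{\tilde q}$.*

Thus, under the symmetrized score, any change of context that alters a single value of the divergence reverses an open set of comparisons in every patch of the sphere.

## 3 Recovering Shape and Scale

It is useful to work with a class of functions wider than the $u_q$.

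**Definition 6.** A *potential* is a real-analytic, convex, non-affine function on $\mathbb R^d$ whose Hessian has the same kernel at every point. Two functions *agree to first order on $\mathbb S$* if their values and their full gradients coincide there.

Each $u_q$ is a potential, because $\nabla^2u_q(x)=\beta^2\operatorname{Cov}_{q_x}(\gamma)$ and all the tilts $q_x$ have the same null sets.

**Proposition 7 (Rankings determine shape).** *Let $u,\tilde u$ be potentials whose scores are compatible on a nonempty open subset of $\mathbb S$. Then at least one of the following holds:*

- *(A) $\tilde u$ agrees to first order on $\mathbb S$ with $cu+\ell$, for some $c>0$ and affine $\ell$;*
- *(B) $\alpha=1$, and each of $u,\tilde u$ agrees on $\mathbb S$ with an affine function.*

The proof, in Appendix B, compares keys on nearly opposite sides of a query. The quadratic terms of their scores cancel, so the comparison reveals the sign of a cubic term.

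It remains to find $c$. Put $P=\Delta-\beta^2$. Since anchors have unit norm,

$$Pe^{u_q}=0,\qquad\text{equivalently}\qquad\Delta u_q+|\nabla u_q|^2=\beta^2.\tag{1}$$

The next definition records what becomes of (1) under rescaling.

**Definition 8.** A potential $Y$ has *type* $\varepsilon\ge0$ if there are $b\in\mathbb R^d$ and $k\in\mathbb R$ with

$$\Delta Y+\varepsilon|\nabla Y|^2+2b^\top\nabla Y=k,\qquad\varepsilon k+|b|^2=\beta^2.\tag{2}$$

By (1), $u_q$ has type $1$. Multiplying $Y$ by $c>0$ replaces $(\varepsilon,k)$ by $(\varepsilon/c,ck)$. Adding $a^\top x$ replaces $(b,k)$ by $(b-\varepsilon a,\;k-\varepsilon|a|^2+2b^\top a)$. Both operations preserve $\varepsilon k+|b|^2$. Hence $cY+\ell$ has type $\varepsilon/c$.

**Theorem 9 (Unit-norm anchors determine scale).** *Let $Y$ be a potential of type $\varepsilon\in[0,1]$. If $Y$ agrees to first order on $\mathbb S$ with $u_q$ for an anchor distribution $q$, then $\varepsilon=1$ and $Y=u_q$ on $\mathbb R^d$.*

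The proof is in Appendix C. The difficulty is that $Pe^Y$ need not have a sign, so the ordinary maximum principle does not apply. However, $P^2e^Y$ turns out to be a sum of three nonnegative terms.

*Proof of Theorem 5.* Sufficiency and the final assertions follow from Proposition 4 and the remark after Definition 2.

For necessity, apply Proposition 7. In case (B), Proposition 4 shows that both distributions are exit laws. In case (A), exchange $q$ and $\tilde q$ if needed so that $u_q$ agrees to first order with $cu_{\tilde q}+\ell$ for some $c\ge1$. This potential has type $1/c$. By Theorem 9, $c=1$ and $u_q=u_{\tilde q}+\ell$ everywhere.

Uniqueness of moment generating functions now shows that $\tilde q$ is the translate of $q$ by some vector $-a$. If $a\ne0$, then $|\gamma-a|=|\gamma|=1$ on the support of $q$. So the support lies in $\{e^\top\gamma=|a|/2\}$ with $e=a/|a|$, and the translation is the reflection of Definition 2. ∎

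## 4 Contexts That Reproduce Fixed Geometries

Cosine similarity is the task-agnostic baseline in [KPV26]. The uniform distribution gives cosine rankings for every $\alpha$, since $\rho_0$ is constant by symmetry. It is not supported on a hyperplane, so Theorem 5 gives the following.

**Corollary 10.** *Let $U\subseteq\mathbb S$ be nonempty and open. For $\alpha<1$, the score $s_q$ is compatible on $U$ with $1-x^\top y$ exactly when $q$ is uniform. For $\alpha=1$, this happens exactly when $q$ is an exit law.*

The contrast is large. By Proposition 4, an exit law can have its mean arbitrarily close to $\mathbb S$, so it can put almost all its mass in an arbitrarily small cap. Rankings by the KL divergence from query to key cannot distinguish that context from the uniform one. Any positive weight on the opposite direction identifies it.

The Gaussian and latent Gaussian anchor models of [KPV26] rank by $(x-y)^\top\Sigma(x-y)$ for a nonzero $\Sigma\succeq0$. Their authors treat them as surrogates, since they put mass off the sphere. One might still expect some unit-norm context to produce the same rankings.

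**Corollary 11.** *If $\Sigma$ is not a multiple of the identity, then no anchor distribution has a score compatible with $(x-y)^\top\Sigma(x-y)$ on a nonempty open subset of $\mathbb S$.*

The proof is in Appendix D. Table 1 collects these results.

**Table 1. Anchor distributions that reproduce a given ranking.**

| Ranking | $0\le\alpha<1$ | $\alpha=1$ |
|---|---|---|
| Cosine | uniform only | all exit laws |
| That of an exit law $\omega_v$ | $\omega_v$ only | all exit laws |
| That of any other $q$ | $q$ and its mirror images | $q$ and its mirror images |
| Anisotropic Gaussian | none | none |

## 5 Recovering Anchors from Comparisons

Suppose we observe the comparisons among $n$ images and choose any anchor distribution that reverses none of them. Identifiability alone does not make this procedure consistent. The fitted distributions might collapse to a point mass, with their divergences shrinking to zero while the comparisons stay correct. The case $\varepsilon=0$ of Theorem 9 rules this out.

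**Theorem 12 (Consistency).** *Let $q$ be an anchor distribution, assumed not to be an exit law if $\alpha=1$. Let $x_1,x_2,\ldots\in\mathbb S$ be points whose closure contains a nonempty open subset of $\mathbb S$. Let $q_n$ be any anchor distribution whose score is compatible with $s_q$ on $\{x_1,\ldots,x_n\}$. Then every weak limit point of $(q_n)$ is $q$ or a mirror image of $q$, and*

$$\sup_{x,y\in\mathbb S}\big|d_{q_n}(x\|y)-d_q(x\|y)\big|\longrightarrow0.$$

*In particular, $q_n\to q$ weakly if $q$ is not supported on a hyperplane.*

The proof is in Appendix E. No numerical value of the divergence is observed, and the fit needs no regularization.

## 6 Discussion and Related Work

**Anchor divergences and identifiability.** The finite-anchor construction appears in TIP-X [UGA23], and [KPV26] introduced its population version. The bijection between regular exponential families and regular Bregman divergences [BMDG05] concerns numerical divergences on a full-dimensional domain. Identifiability results for softmax representations [RMK21, NMDG25] start from the conditional probabilities. Theorem 5 uses only order information on a patch of a hypersurface, and the number of anchors is unknown and may be infinite.

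**Learning from comparisons.** Ordinal embedding recovers Euclidean configurations from distance comparisons, up to a similarity transformation [KvL14, AC17]. Theorem 12 borrows the dense-sample formulation of that literature. Here the points are known, the unknown is a measure, and the scale is recovered as well.

**Uniqueness from transforms on a sphere.** The theory of Heisenberg uniqueness pairs [HM11] asks when a measure on one hypersurface is determined by its Fourier transform on another. Rigat and Wielonsky [RW23] treat this through boundary value problems. The uniqueness step in Proposition 4 is the Laplace analogue of that linear argument. The unknown power $c$ makes Theorem 9 a nonlinear problem.

**Information geometry and maximum principles.** Reading geometry from the third-order expansion of a divergence goes back to Eguchi [Egu92]. Rescaling a divergence by a function of one argument appears in Kurose's conformal theory [Kur94]. Lemma 13 is a classical fact of the kind underlying Obata's theorem [Oba62]. Lemma 14 is a variant of Boggio's positivity theorem for the bilaplacian on a ball [Bog05]. Related results with lower-order terms cover radial data [LW15] and large tension [ES21]. We use Lemma 14 only as a tool, and prove it by a standard sweeping argument with an auxiliary function in the style of Duffin [Duf61].

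**Future directions.** Our results are exact and give no rate. In particular, Corollary 11 does not prevent Gaussian rankings from being good approximations. A quantitative form of Theorem 12 with noisy comparisons would be useful. We have also taken the temperature to be known, as it is in [KPV26]. Scale recovery cannot hold for every $q$ without this, since the uniform distribution gives cosine rankings at all temperatures. We do not classify the coincidences between different temperatures.

## Appendix A. Proof of Proposition 4

Throughout the appendices, the *maximum principle* is the fact that $Pf\ge0$ in $\mathbb B$ and $f\le0$ on $\mathbb S$ imply $f\le0$ in $\mathbb B$. Let $\sigma$ be the uniform distribution on $\mathbb S$, and write

$$\Phi(x)=e^{u_\sigma(x)}=\phi(|x|).$$

Then $\Phi>0$ and $P\Phi=0$.

For $x\in\mathbb S$, the process $\exp(\beta x^\top W_t-\beta^2t/2)$ is a martingale, bounded up to time $T$. Optional stopping gives

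$$\int e^{\beta x^\top\gamma}\,\omega_v(d\gamma)=C_v\,e^{\beta x^\top v}\quad(x\in\mathbb S),\qquad C_v=1/\mathbb E[e^{-\beta^2T/2}].\tag{3}$$

So $u_{\omega_v}$ is affine on $\mathbb S$, and its gradient there has the form $\beta v+\rho_v(x)x$. Substituting gives $d_{\omega_v}(x\|y)=\rho_v(x)(1-x^\top y)$. The law $\omega_v$ is equivalent to harmonic measure and so has full support. Hence $u_{\omega_v}$ is strictly convex, and $\rho_v>0$.

Conversely, suppose $u_q(x)=\beta v^\top x+a_0$ on $\mathbb S$. Since $q$ is not a point mass, $|\nabla u_q|=\beta|\mathbb E_{q_x}\gamma|<\beta$ everywhere. Comparing values at antipodal points gives $|v|<1$. By (1) and (3), there is $C>0$ such that $e^{u_q}-Ce^{u_{\omega_v}}$ vanishes on $\mathbb S$ and is annihilated by $P$. By the maximum principle it vanishes in $\mathbb B$. Evaluating at $0$ gives $C=1$, so $q=\omega_v$.

Finally, let $\mu_v$ be the mean of $\omega_v$. Integrating (3) against $\sigma(dx)$ and against $x\,\sigma(dx)$ gives

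$$\phi(1)=C_v\,\phi(|v|),\qquad\phi'(1)\,\mu_v=C_v\nabla\Phi(v).$$

Thus $\mu_0=0$, and for $v\ne0$,

$$\mu_v=\frac{A(|v|)}{A(1)}\,\frac v{|v|},\qquad A=(\log\phi)'.$$

We have $A(0)=0$, and $A$ is continuous and strictly increasing because $u_\sigma$ is strictly convex. So $v\mapsto\mu_v$ is a bijection of the open unit ball. ∎

## Appendix B. Proof of Proposition 7

**Lemma 13.** *Let $w$ be smooth on $\mathbb R^d$, and let $V\subseteq\mathbb S$ be connected and open. Suppose $\xi^\top\nabla^2w(x)\,\xi=\rho(x)|\xi|^2$ for all $x\in V$ and $\xi\perp x$. Then there are $a\in\mathbb R^d$ and $a_0\in\mathbb R$ such that, on $V$,*

$$w=a^\top x+a_0,\qquad\nabla w=a+\rho x.$$

*Proof.* Define $m=\nabla w-\rho x$ on $V$. By polarization, the tangential part of $\nabla^2w\,\xi$ is $\rho\xi$ for tangent $\xi$. So in local coordinates on $V$ we have $\partial_im=\vartheta_ix$ for some functions $\vartheta_i$.

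The tangential part of $\partial_j\partial_im=\partial_i\partial_jm$ reads $\vartheta_i\,\partial_jx=\vartheta_j\,\partial_ix$. There are $d-1\ge2$ linearly independent vectors $\partial_ix$, so every $\vartheta_i$ vanishes. Hence $m$ is a constant $a$. The tangential derivatives of $w-a^\top x$ then vanish, so it is constant on $V$. ∎

**Step 1: expanding the score.** Let $H$ and $K$ be the second and third derivatives of $u$ at $x\in\mathbb S$. With $\delta=y-x$, Taylor's theorem gives

$$s_u(x,y)=\tfrac12H[\delta,\delta]+\tfrac{2-\alpha}6K[\delta,\delta,\delta]+O(|\delta|^4).$$

Let $g$ be the restriction of $H$ to the tangent space $x^\perp$. For tangent vectors $\xi,\zeta$, take

$$y_t=\frac{x+t\xi+t^2\zeta}{|x+t\xi+t^2\zeta|}=x+t\xi+t^2\big(\zeta-\tfrac12|\xi|^2x\big)+O(t^3).$$

Then

$$s_u(x,y_t)-s_u(x,y_{-t})=2t^3\big(g[\xi,\zeta]+C(\xi)\big)+O(t^4),\tag{4}$$

where $C(\xi)=\frac{2-\alpha}6K[\xi,\xi,\xi]-\frac12|\xi|^2H[\xi,x]$.

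Put $r=x^\top\nabla u-u$, so that $\partial_\xi r=H[\xi,x]$. Let $\chi$ be the constant-speed great circle with $\chi(0)=x$ and $\chi'(0)=\xi$. Since $\chi''(0)=-|\xi|^2x$,

$$\dot g(\xi):=\frac d{dt}\Big|_{t=0}g_{\chi(t)}[\chi',\chi']=K[\xi,\xi,\xi]-2|\xi|^2\partial_\xi r.$$

Therefore

$$6\,C(\xi)=(2-\alpha)\,\dot g(\xi)+(1-2\alpha)\,|\xi|^2\,\partial_\xi r.\tag{5}$$

We use tildes for the same objects built from $\tilde u$.

**Step 2: proportionality at each point.** The kernel of $\nabla^2u$ is a fixed proper subspace, so $g$ is the zero form at no more than two points of $\mathbb S$. The same holds for $\tilde g$. Choose a connected open set $V\neq\emptyset$ on which the scores are compatible and both forms are nonzero.

Fix $x\in V$. Take $\xi$ in the nonempty open set where $g[\xi,\xi]>0$ and $\tilde g[\xi,\xi]>0$. By (4) and compatibility, the nonconstant affine functions

$$\zeta\mapsto g[\xi,\zeta]+C(\xi),\qquad\zeta\mapsto\tilde g[\xi,\zeta]+\tilde C(\xi)$$

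never have strictly opposite signs. So they are positive on the same open half-space, and are positive multiples of each other:

$$\tilde g[\xi,\cdot]=c\,g[\xi,\cdot],\qquad\tilde C(\xi)=c\,C(\xi),\qquad c=\frac{\tilde g[\xi,\xi]}{g[\xi,\xi]}.$$

The first identity says that this quotient has zero gradient in $\xi$, so it is locally constant in $\xi$. Polynomial identities extend from open sets. Hence $\tilde g=c(x)g$ and $\tilde C=c(x)C$ on all of $x^\perp$. The function $c=\operatorname{tr}\tilde g/\operatorname{tr}g$ is smooth and positive on $V$.

Substituting both identities into (5) gives

$$(2-\alpha)\,(\partial_\xi c)\,g[\xi,\xi]+(1-2\alpha)\,|\xi|^2\,(\partial_\xi\tilde r-c\,\partial_\xi r)=0.\tag{6}$$

**Step 3: the two cases.** Suppose $c$ is constant on $V$. Apply Lemma 13 to $\tilde u-cu$ with $\rho=0$. This gives first-order agreement of $\tilde u$ and $cu+\ell$ on $V$. Analyticity extends it to the connected manifold $\mathbb S$, which is (A).

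Otherwise, shrink $V$ so that the differential of $c$ vanishes nowhere on it. By (6), the polynomial $|\xi|^2$ divides $(\partial_\xi c)\,g[\xi,\xi]$. In at least two variables, $|\xi|^2$ is irreducible over $\mathbb R$. It cannot divide the nonzero linear form $\partial_\xi c$, so it divides $g[\xi,\xi]$. Thus

$$g[\xi,\xi]=\rho|\xi|^2,\qquad\tilde g[\xi,\xi]=c\rho|\xi|^2,\qquad\rho>0.$$

By Lemma 13 and analyticity, $u$ and $\tilde u$ are both affine on $\mathbb S$. The lemma also shows that $r-\rho$ and $\tilde r-c\rho$ are constant on $V$. So $\partial_\xi\tilde r-c\,\partial_\xi r=\rho\,\partial_\xi c$, and (6) becomes

$$3(1-\alpha)\,\rho\,|\xi|^2\,\partial_\xi c=0.$$

This forces $\alpha=1$, which is (B). ∎

## Appendix C. Proof of Theorem 9

**Lemma 14.** *Let $w$ be smooth on $\mathbb B$. If $P^2w\ge0$ in $\mathbb B$, and $w$ and $\nabla w$ vanish on $\mathbb S$, then $w\ge0$ in $\mathbb B$.*

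*Proof.* For smooth $f$, direct differentiation gives

$$P(x^\top\nabla f)=x^\top\nabla Pf+2Pf+2\beta^2f,$$

$$P\big((1-|x|^2)f\big)=(1-|x|^2)Pf-4x^\top\nabla f-2d\,f.$$

Define

$$Mf=\tfrac14(1-|x|^2)Pf+x^\top\nabla f+\tfrac{d-4}2f.$$

In $P(Mf)$ the terms in $Pf$ and $x^\top\nabla Pf$ cancel, leaving

$$P(Mf)=\tfrac14(1-|x|^2)P^2f+2\beta^2f.\tag{7}$$

Let $h=\phi'(1)\Phi-\phi(1)\,x^\top\nabla\Phi$. Then $h=0$ on $\mathbb S$, $Ph=-2\beta^2\phi(1)\Phi<0$, and $P^2h=0$. By the strong maximum principle and Hopf's lemma, $h>0$ in the open ball and $x^\top\nabla h<0$ on $\mathbb S$.

Suppose $w$ is negative somewhere. Since $w$ vanishes to second order on $\mathbb S$ and $h$ only to first order, $w/h$ tends to zero there. So $w/h$ attains a minimum $-t<0$ at an interior point $x_0$. The function $f=w+th$ is nonnegative and vanishes at $x_0$.

By (7), $P(Mf)\ge0$. On $\mathbb S$ we have $Mf=t\,x^\top\nabla h<0$. The maximum principle, applied to $Mf+\delta\Phi$ for small $\delta>0$, gives $Mf<0$ throughout $\mathbb B$. But at $x_0$ we have $f=0$, $\nabla f=0$, and $\Delta f\ge0$, so $Mf(x_0)\ge0$. This is a contradiction. ∎

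**Step 1: a sum of nonnegative terms.** Let $b,k$ be as in (2), and write

$$p=\nabla Y,\qquad H=\nabla^2Y,\qquad m=\varepsilon p+b,\qquad X=p-m.$$

Then $Pe^Y=e^YF$, where $F=\Delta Y+|p|^2-\beta^2$. Eliminating $\Delta Y$ by (2) gives

$$F=(1-\varepsilon)|p|^2-2b^\top p+k-\beta^2,\qquad\text{so}\qquad\nabla F=2HX.\tag{8}$$

Multiplying (2) by $\varepsilon$ gives $\varepsilon\Delta Y+|m|^2=\beta^2$. This yields a second expression,

$$F=(1-\varepsilon)\operatorname{tr}H+X^\top(p+m).\tag{9}$$

Differentiating (2) gives $\Delta p=-2Hm$. The Jacobian of $X$ is $(1-\varepsilon)H$, so taking the divergence in (8) gives

$$\Delta F=-4X^\top Hm+2(1-\varepsilon)\operatorname{tr}(H^2).$$

Consequently,

$$\begin{aligned}P^2e^Y&=e^Y\big(F^2+2p^\top\nabla F+\Delta F\big)\\&=e^Y\big(F^2+4X^\top HX+2(1-\varepsilon)\operatorname{tr}(H^2)\big).\end{aligned}\tag{10}$$

Each of the last three terms is nonnegative, because $H\succeq0$ and $\varepsilon\le1$.

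**Step 2: $F\ge0$ on the sphere.** Put $w=e^Y-e^{u_q}$. By (1) and (10), $Pw=e^YF$ and $P^2w\ge0$. By hypothesis, $w$ and $\nabla w$ vanish on $\mathbb S$. Lemma 14 gives $w\ge0$ in $\mathbb B$.

Since $\nabla w=0$ along $\mathbb S$, the Hessian of $w$ annihilates tangent vectors there. So on $\mathbb S$, $Pw$ equals the second normal derivative of $w$. This derivative is nonnegative, because $w\ge0$ inside and $w$ and $\nabla w$ vanish on the boundary. Hence $F\ge0$ on $\mathbb S$.

**Step 3: $F\ge0$ in the ball.** If not, $F$ has a negative minimum over $\mathbb B$ at an interior point $x_0$. Put $e=X(x_0)$. By (8), $H(x_0)e=0$. By (9), $e\ne0$, since otherwise $F(x_0)\ge0$.

The kernel of $H$ is the same at every point, so $e^\top\nabla F=2(He)^\top X=0$ everywhere. Thus $F$ is constant on the line $x_0+\mathbb Re$. That line meets $\mathbb S$, which contradicts Step 2.

**Step 4: conclusion.** Now $Pw\ge0$ in $\mathbb B$, so the maximum principle gives $w\le0$. Together with Step 2, this gives $w=0$ in $\mathbb B$. By analyticity, $Y=u_q$ on $\mathbb R^d$. The left side of (10) therefore vanishes, so $(1-\varepsilon)\operatorname{tr}(H^2)=0$. Since $Y$ is not affine, $\varepsilon=1$. ∎

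## Appendix D. Proof of Corollary 11

The function $u(x)=x^\top\Sigma x$ is a potential, with score $(x-y)^\top\Sigma(x-y)$ for every $\alpha$. Suppose $s_q$ is compatible with it on an open set, and apply Proposition 7.

In case (B), the even function $u$ is affine on $\mathbb S$, hence constant there. Then $\Sigma$ is a multiple of the identity, contrary to assumption.

In case (A),

$$\int e^{\beta x^\top\gamma}\,q(d\gamma)=\exp\big(c\,x^\top\Sigma x+\ell(x)\big),\qquad x\in\mathbb S.$$

Choose orthonormal eigenvectors $e_1,e_2$ of $\Sigma$ with eigenvalues $\lambda_1>\lambda_2$, and set $x=e_1\cos\theta+e_2\sin\theta$. Both sides are entire in $\theta$, so the identity holds at $\theta=it$ for real $t$. There the left side has modulus at most $e^{\beta\cosh t}$. The right side has modulus

$$\exp\big(c(\lambda_1-\lambda_2)\cosh^2t+O(\cosh t)\big).$$

Letting $t\to\infty$ gives a contradiction. ∎

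## Appendix E. Proof of Theorem 12

Pass to a subsequence along which $q_n$ converges weakly to a probability measure $\bar q$, possibly a point mass. Write $u_n=u_{q_n}$ and normalize:

$$b_n=\nabla u_n(0),\qquad\varepsilon_n=\beta^2-|b_n|^2>0,\qquad Y_n(x)=\frac{u_n(x)-b_n^\top x}{\varepsilon_n}.$$

By (1),

$$\Delta Y_n+\varepsilon_n|\nabla Y_n|^2+2b_n^\top\nabla Y_n=1.\tag{11}$$

In addition, $Y_n(0)=0$, $\nabla Y_n(0)=0$, and $\operatorname{tr}\nabla^2Y_n(0)=1$. Weak convergence gives $(\varepsilon_n,b_n)\to(\varepsilon,b)$ with $\varepsilon+|b|^2=\beta^2$.

**Compactness.** The density of $(q_n)_x$ with respect to $q_n$ lies between $e^{-2\beta|x|}$ and $e^{2\beta|x|}$. Variance is the least mean squared deviation from a constant, so

$$e^{-2\beta|x|}\,\nabla^2Y_n(0)\preceq\nabla^2Y_n(x)\preceq e^{2\beta|x|}\,\nabla^2Y_n(0).\tag{12}$$

Third derivatives of $u_n$ are third central moments of $\beta\gamma$, so

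$$\big|\nabla^3Y_n[\xi,\xi,\zeta]\big|\le2\beta|\zeta|\,\nabla^2Y_n[\xi,\xi].$$

By the Arzelà–Ascoli theorem, a further subsequence converges in $C^2$ on compact sets to a function $Y$. This limit satisfies (11) with $(\varepsilon,b)$, satisfies (12), and has $\operatorname{tr}\nabla^2Y(0)=1$. So $Y$ is convex and non-affine, and its Hessian has constant kernel.

If $\varepsilon>0$, then $Y=(u_{\bar q}-b^\top x)/\varepsilon$, which is analytic. If $\varepsilon=0$, then $Y$ solves the constant-coefficient elliptic equation $\Delta Y+2b^\top\nabla Y=1$, so it is again analytic. In both cases $Y$ is a potential of type $\varepsilon$.

**Identification of the limit.** Let $U$ be a nonempty open set in the closure of $\{x_i\}$. Suppose $s_Y$ strictly reversed a comparison of $s_q$ on $U$. By continuity it would reverse one on some triple $x_i,x_j,x_k$. Then $s_{q_n}=\varepsilon_ns_{Y_n}$ would reverse that triple for large $n$, contrary to hypothesis. So $s_Y$ and $s_q$ are compatible on $U$.

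Apply Proposition 7. Case (B) is excluded by Proposition 4 and the assumption on $q$. Thus $u_q$ agrees to first order on $\mathbb S$ with some $cY+\ell$, which has type $\varepsilon/c$. Theorem 9 excludes $\varepsilon=0$.

Hence $\bar q$ is not a point mass, and $s_{\bar q}=\varepsilon s_Y$ is compatible with $s_q$ on $U$. By Theorem 5, $\bar q$ is $q$ or a mirror image of $q$, and $d_{\bar q}=d_q$.

Weak convergence gives uniform convergence of $u_n$ and $\nabla u_n$ on $\mathbb B$, so $d_{q_n}\to d_q$ uniformly along the subsequence. Every subsequence of $(q_n)$ has a weakly convergent further subsequence, so the conclusions hold for the full sequence. ∎
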